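# Learning the Symmetric Equilibrium of a Congestion Game against a Deviating Minority

Claude

*Autonomous unpublished manuscript*

## Abstract

Michou, Kontalexi and Fotakis learn the symmetric equilibrium of a congestion game by pulling each player toward the mean strategy, which they estimate from resource loads. A single player who ignores the rule biases this mean. We ask how many such players consensus learning can tolerate. For stationary rules, the answer is any strict minority, and no more.

Although loads are anonymous, the strategy of a majority can be decoded from their distribution. Against $k$ deviators our decoder has Hölder exponent $1/(2k+1)$, and no stabilizing correction that vanishes at consensus can have exponent above $1/(2k)$. Under semi-bandit feedback, one algorithm gives the majority vanishing disagreement and sublinear regret against any adaptive minority. It converges to equilibrium in the last iterate whenever the minority's play is stationary. The analysis does not need a convex regularized potential, and it lowers the required penalty by a factor of up to $n/2$, to its sharp value.

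## 1. Introduction

In a symmetric congestion game, $n$ players choose from a common family of resource sets and pay load-dependent latencies (Rosenthal, 1973). With strictly increasing latencies, the symmetric mixed equilibrium has unique resource marginals. It is typically a saddle of the potential, so independent gradient updates amplify small differences between players.

Michou, Kontalexi and Fotakis (2026), henceforth MKF, stabilize this equilibrium with a quadratic penalty of weight $\rho$ on each player's distance from the mean marginal. For large $\rho$ the penalized potential is strongly convex, and observed loads give an unbiased estimate of its gradient. They obtain last-iterate convergence at rate $t^{-1/3}$. They also show that an opponent who ignores the algorithm can cause linear regret, and they suggest abandoning the penalty when this happens. Doing so gives up the mechanism that keeps the other players together.

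This raises a question: *how many deviating players can consensus learning tolerate?* In distributed computing one would replace the mean by the median. Here nobody sees another player's strategy, or even her action. A player sees only head counts on the resources she uses, and the deviators may correlate their choices to distort them.

**Contribution and techniques.** We first show that the penalty need not convexify the potential, and need not point to the mean. Attraction toward *any common center* brings the players together once $\rho$ exceeds the largest latency increment $\Delta$ (Lemma 3.1). As a result, the algorithm of MKF keeps its convergence rate for every $\rho>\Delta$ (Theorem 4.1), whereas convexity can require $\rho$ close to $n\Delta/2$.

We then construct a center that a minority cannot move. The marginals of the compliant players are roots of a polynomial determined by the load distribution. We locate a cluster containing a majority of the roots, whatever the other roots are (Theorem 3.3). It follows that stationary rules tolerate $k$ deviators exactly when $k<n/2$ (Theorem 3.4). The center is only Hölder continuous, and Theorem 3.5 shows that this is unavoidable.

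Finally, we implement the rule under semi-bandit feedback, without knowledge of $k$ (Theorem 4.3). The guarantees hold in every round, with an exponent of order $1/k$. If a vanishing fraction of the rounds may be spent on signaling, the exponent becomes independent of $k$ and all constants become polynomial (Proposition 4.4).

### 1.1 Related work

**Learning in congestion games.** We use the model and the importance weighting of MKF, who build on Panageas et al. (2023). The latter obtain sublinear regret against arbitrary opponents and time-averaged equilibrium guarantees in self-play. Neither work gives last-iterate convergence when some players deviate. Shah and Marden (2026) show that one deviant can destroy the welfare guarantees of completely uncoupled learning.

**Agreement with faulty agents.** Trimming and medians are standard in approximate agreement (Dolev et al., 1986) and robust learning (Yin et al., 2018), where individual reports are visible. Our impossibility proof for $k\ge n/2$ adapts the classical partition argument (Bracha and Toueg, 1985). Synchronization by contraction toward a shared signal appears in Russo and Slotine (2010). Hefti (2017) rules out asymmetric equilibria of symmetric games by examining two players at a time.

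**Recovering parameters from counts.** Moment and root methods for sums of independent indicators are developed by Daskalakis and Papadimitriou (2015) and Diakonikolas et al. (2016). The exponent $1/(2k+1)$ also governs the recovery of a distribution with $k+1$ atoms from its moments (Heinrich and Kahn, 2018; Wu and Yang, 2020). In our problem the majority agrees only approximately, and correlated deviators may contribute nonreal roots.

## 2. Model and Preliminaries

**Game and feedback.** There are $n\ge2$ players, $m$ resources, and a common family $\mathcal P$ of resource sets that covers every resource. Marginals lie in $\mathcal X=\operatorname{conv}\{\mathbf 1_p:p\in\mathcal P\}$. Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal X$. The latencies $c_e:\{1,\dots,n\}\to[0,c_{\max}]$ satisfy
$$0<\delta\le c_e(\ell+1)-c_e(\ell)\le\Delta .$$
Let $Z_{i,e}$ indicate that player $i$ uses $e$, and let $L_e$ be the load on $e$. Under semi-bandit feedback, she observes $L_e$ and $c_e(L_e)$ only when $Z_{i,e}=1$.

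**Learners and deviators.** An unknown set $H$ of $h=n-k$ *learners* follows the prescribed rule, sampling independently with marginals $x_i\in\mathcal X$. The other $k$ players are *deviators*, and $W_e$ is their load on $e$. They may coordinate and may use the entire history and the learners' current marginals, but not the learners' current draws. They are *stubborn* if $W$ is drawn independently in each round from a fixed law. *Self-play* is the case $k=0$.

When $W$ has law $\beta$ and is independent of the learners' draws, put
$$g_{i,e}(x;\beta)=\mathbb E\,c_e\Big(1+\sum_{j\in H\setminus i}Z_{j,e}+W_e\Big),$$
and let $\lambda_e(x;\beta)\in\mathbb R^{n+1}$ be the law of $L_e$. Both are affine in $\beta$ and Lipschitz in $x$, uniformly in $\beta$. The learners' *disagreement* is $D(x)=\max_{i,j\in H}\|x_i-x_j\|$.

**Residual equilibrium.** Against stubborn deviators with law $\beta$, the learners play a symmetric *residual game* with latencies $\mathbb E\,c_e(\ell+W_e)$. Let $h\ge2$ and $\bar g(y)=g_i(y,\dots,y;\beta)$. By Proposition 3.2 of MKF and its proof, $\bar g_e$ depends only on $y_e$ and has derivative in $[(h-1)\delta,(h-1)\Delta]$. Moreover, the residual game has a unique symmetric equilibrium marginal $y^\beta$, characterized by $\langle\bar g(y^\beta),y-y^\beta\rangle\ge0$ for all $y\in\mathcal X$.

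Since $y^\beta=\Pi(y^\beta-\eta\bar g(y^\beta))$, for $0<\eta\le1/(n\Delta)$ and any vector $\zeta$ we have
$$\big\|\Pi\big(y-\eta(\bar g(y)+\zeta)\big)-y^\beta\big\|\le(1-\eta\delta)\|y-y^\beta\|+\eta\|\zeta\|. \tag{1}$$
Changing the other learners' marginals to $x_i$ one at a time gives
$$\|g_i(x;\beta)-\bar g(x_i)\|\le n\Delta\,D(x). \tag{2}$$
A learner's best deviation gain is Lipschitz in $x$, so our distance bounds also bound exploitability.

**Regret.** Let $d^t_{i,e}=c_e(1+L^t_e-Z^t_{i,e})$. The realized regret of learner $i$ is
$$R_i(T)=\max_{u\in\mathcal X}\sum_{t\le T}\langle d_i^t,Z_i^t-u\rangle .$$

## 3. Consensus around a Majority

### 3.1 Agreement without Convexity

**Lemma 3.1.** *For learners $i\ne j$ there is a diagonal matrix $A$, with entries in $[\delta,\Delta]$, such that*
$$g_i(x;\beta)-g_j(x;\beta)=-A(x_i-x_j). \tag{3}$$
*Let $\rho>\Delta$ and $0<\eta\le1/\rho$. For any center $z\in\mathbb R^m$ and any errors $\xi_i$, the update*
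$$x_i^+=\Pi\big(x_i-\eta[g_i(x;\beta)+\rho(x_i-z)+\xi_i]\big) \tag{4}$$
*satisfies*
$$D(x^+)\le\big(1-\eta(\rho-\Delta)\big)D(x)+2\eta\max_i\|\xi_i\| .$$

*Proof.* Let $Y$ be the load on $e$ of all players other than $i$ and $j$, and put $A_{ee}=\mathbb E[c_e(2+Y)-c_e(1+Y)]$. Then $g_{i,e}=\mathbb E\,c_e(1+Y)+A_{ee}x_{j,e}$. The same holds with $i$ and $j$ exchanged, which proves (3).

Before projection, the two updates differ by $(I-\eta(\rho I-A))(x_i-x_j)-\eta(\xi_i-\xi_j)$. The diagonal matrix has entries in $[0,1-\eta(\rho-\Delta)]$, and $\Pi$ is nonexpansive. ∎

**Sharpness.** MKF take $z$ to be the mean marginal. In self-play, $g_i+\rho(x_i-z)$ is then the gradient of their regularized potential $F_\rho$. Consider two links $A,B$ with latency $\Delta\ell$. When the mean is $(1/2,1/2)$, the two gradient coordinates of player $i$ differ by $(\rho-\Delta)(2x_{i,A}-1)$. Put one player on $A$, one on $B$, and let the rest mix equally. This asymmetric profile is stationary for every $\rho\le\Delta$, so the threshold $\Delta$ cannot be lowered.

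Convexity can require much more. Let $n\ge4$ be even, and give both links increment $\Delta$ from load $n/2$ to $n/2+1$ and increment $\delta$ elsewhere. Start with half the players on each link, and move everyone toward the other link at unit speed. The second derivative of $F_\rho$ is $2n[\rho-\delta-\frac n2(\Delta-\delta)]$. Thus $F_\rho$ is nonconvex below the threshold $\delta+\frac n2(\Delta-\delta)$ of MKF.

### 3.2 Decoding the Majority from Loads

To a law $\lambda$ on $\{0,\dots,r\}$ associate the polynomial
$$P_\lambda(w)=\sum_{\ell=0}^r\lambda(\ell)(w-1)^\ell w^{r-\ell}.$$
This extends to a linear isomorphism from $\mathbb R^{r+1}$ to the polynomials of degree at most $r$. Vectors of total mass one correspond to monic polynomials of degree $r$, and the mean is the sum of the roots. Independent sums correspond to products, and a Bernoulli variable with mean $x$ corresponds to $w-x$.

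The load on a resource therefore has polynomial
$$f(w)\prod_{j\in H}(w-x_j), \tag{5}$$
where the deviators choose the monic factor $f$ of degree $k$. In this subsection we fix one resource. We write $\lambda(x,\beta)$ for its load law, where $x\in[0,1]^h$ and $\beta$ is a law on $\{0,\dots,k\}$. Thus $D(x)=\max_jx_j-\min_jx_j$.

We need a standard fact about sparse polynomials, in which degree $-1$ denotes the zero polynomial.

> **(S)** Suppose $\deg Q\le a<r$ and $\deg\tilde Q\le b$. If $u^{a+b+2}$ divides $Q(u)-(1+u)^r\tilde Q(u)$, then $Q=\tilde Q=0$.

Indeed, in the variable $v=1+u$ the difference is a combination of $a+b+2$ distinct monomials. Applying $(v\,d/dv)^j$ at $v=1$, for $0\le j\le a+b+1$, gives a nonsingular homogeneous Vandermonde system for their coefficients.

**Lemma 3.2.** *If $k<n/2$, there is $C_0=C_0(n,k)$ such that, for all $x,\tilde x,\beta,\tilde\beta$,*
$$|x_1-\tilde x_1|\le C_0\Big(D(x)+D(\tilde x)+\|\lambda(x,\beta)-\lambda(\tilde x,\tilde\beta)\|^{1/(2k+1)}\Big).$$

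*Proof.* Assume $d=x_1-\tilde x_1\ne0$, and let $P,\tilde P$ be the two polynomials (5). Then
$$R(u):=(u/d)^n(P-\tilde P)(x_1+d/u)=Q(u)\prod_{j=1}^h(1+a_ju)-\tilde Q(u)\prod_{j=1}^h(1+\tilde a_ju).$$
Here $Q,\tilde Q$ have degree at most $k$ and constant term one, and
$$a_j=\frac{x_1-x_j}{d},\qquad \tilde a_j=1+\frac{\tilde x_1-\tilde x_j}{d}.$$

For fixed $a,\tilde a$, the coefficients of $u^0,\dots,u^{2k+1}$ in $R$ are a linear function of $(Q,\tilde Q)\in\mathbb R^{2k+2}$. If all $a_j=0$ and all $\tilde a_j=1$, this map is invertible by (S), because $h>k$. Hence there are $\vartheta,c>0$, depending only on $n$ and $k$, with the following property. Whenever $|a_j|\le\vartheta$ and $|\tilde a_j-1|\le\vartheta$ for all $j$, the largest of these coefficients has magnitude at least $c\|(Q,\tilde Q)\|\ge c$.

If $D(x)+D(\tilde x)>\vartheta|d|$, the claim holds with $C_0\ge1/\vartheta$. Otherwise the coefficient of some $u^r$ with $r\le2k+1$ has magnitude at least $c$. That coefficient equals $d^{-r}(P-\tilde P)^{(n-r)}(x_1)/(n-r)!$. Since $|d|\le1$, linearity of $\lambda\mapsto P_\lambda$ gives
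$$c|d|^{2k+1}\le C(n)\,\|\lambda(x,\beta)-\lambda(\tilde x,\tilde\beta)\| .\qquad∎$$

**Theorem 3.3 (Majority center).** *For $k<n/2$ there are a function $\mu_k:\mathbb R^{n+1}\to\mathbb R$ and a constant $C$, depending only on $n$ and $k$, such that:*

1. $|\mu_k(\lambda)-\mu_k(\lambda')|\le C\|\lambda-\lambda'\|^{1/(2k+1)}$ *for all* $\lambda,\lambda'$;
2. $|\mu_k(\lambda(x,\beta))-x_i|\le C\,D(x)$ *for every learner $i$, whenever at most $k$ players deviate.*

*Proof.* Adapting the extension formula of McShane (1934), define
$$\mu_k(\lambda)=\min_{\tilde x,\tilde\beta}\Big\{\tilde x_1+C_0D(\tilde x)+C_0\|\lambda-\lambda(\tilde x,\tilde\beta)\|^{1/(2k+1)}\Big\}.$$
Each function in the minimum satisfies part 1 with constant $C_0$, so $\mu_k$ does too.

At $\lambda=\lambda(x,\beta)$, the choice $(\tilde x,\tilde\beta)=(x,\beta)$ gives $\mu_k(\lambda)\le x_1+C_0D(x)$. By Lemma 3.2, every choice gives at least $x_1-C_0D(x)$. This proves part 2 with $C=C_0+1$. If fewer than $k$ players deviate, count some learners as deviators. ∎

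For $k=0$ we use instead the mean $\mu_0(\lambda)=\frac1n\sum_\ell\ell\,\lambda(\ell)$, which has both properties.

### 3.3 The Tolerable Number of Deviators

We first separate the question from sampling noise. In a *stationary rule*, each player has a state in a compact metric space, and her marginal is a continuous function of it. In each round she receives the exact law of her opponents' load on every resource. She then updates her state by a fixed continuous map. The rule may depend on the game and on the player, and the state may hold memory.

The rule *tolerates $k$ deviators* if, against at most $k$ stubborn deviators and from all initial states, the learners' marginals converge to a symmetric equilibrium of the residual game.

**Theorem 3.4.** *Let $0\le k<n$. Every $n$-player game admits a stationary rule that tolerates $k$ deviators if and only if $k<n/2$.*

*Proof.* Suppose $k<n/2$. Take $\rho>\Delta$ and $\eta=1/(\rho+n\Delta)$, and use (4) with $\xi_i=0$ and $z_e=\mu_k(\lambda_e(x;\beta))$. A learner obtains $\lambda_e$ by convolving her feedback with her own Bernoulli law, so all learners use the same center.

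By Lemma 3.1, $D(x)$ decreases geometrically, whatever the deviators do. By Theorem 3.3 and (2), learner $i$ uses the direction $\bar g(x_i)+O(D(x))$. Then (1) gives geometric convergence to $y^\beta$.

Suppose now that $k\ge n/2$. Split the players into nonempty groups of sizes $n_1,n_2\le k$, and take two links with
$$c_A(\ell)=\ell+n_2,\qquad c_B(\ell)=\ell+n_1 .$$
If group 2 stays on $B$, a member of group 1 pays at most $n$ on $A$ and at least $n+1$ on $B$. A tolerant rule therefore makes the marginals of group 1 converge to $A$.

Let $\omega_1$ be a limit point of the joint states of group 1. By continuity, every iterate of $\omega_1$ is also a limit point. So, started at $\omega_1$, group 1 plays exactly $A$ for as long as group 2 plays $B$. Likewise, group 2 has a joint state $\omega_2$ from which it plays exactly $B$ for as long as group 1 plays $A$. In self-play from $(\omega_1,\omega_2)$ the groups stay apart forever, which contradicts tolerance. ∎

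The low regularity of $\mu_k$ is also necessary. On two links, let $x_i$ be the probability of $A$ and $\lambda_{-i}$ the law of the opponents' load on $A$. Consider any corrected gradient rule
$$x_i^+=\Pi_{[0,1]}\big(x_i-\eta[g_{i,A}-g_{i,B}+\Gamma(x_i,\lambda_{-i})]\big). \tag{6}$$
Call $\Gamma$ *$k$-neutral* if it vanishes when the learners agree:
$$\Gamma\big(y,\operatorname{Bin}(h-1,y)*\beta\big)=0\quad\text{for all }y\in(0,1)\text{ and all laws }\beta\text{ on }\{0,\dots,k\}.$$
A continuous $\Gamma$ must be neutral if it is to tolerate $k$ deviators on all pairs of unit-slope links, because suitable intercepts make any given $y$ the residual equilibrium. The rule of Theorem 3.4 is neutral and has Hölder exponent $1/(2k+1)$.

**Theorem 3.5.** *Let $1\le k<n/2$, $c_A(\ell)=c_B(\ell)=\ell$, and $0<\eta\le1/(2n)$. Suppose $\Gamma$ is $k$-neutral and Hölder in its second argument with exponent $\alpha>1/(2k)$, uniformly for $x_i$ near $1/2$. Then there is $d_0>0$ such that, from profiles arbitrarily close to the symmetric equilibrium, $k$ adaptive deviators can drive the disagreement under (6) above $d_0$.*

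The proof is in Appendix A. The expectation of a bounded statistic of a fixed number of rounds is Lipschitz in the load law. Hence no correction of that form is both neutral and stable against even one deviator.

## 4. Semi-Bandit Learning against a Minority

Throughout this section, $\rho>\Delta$. Each learner fixes an exploration marginal $q_i\in\mathcal X$ with all coordinates at least $1/m$, obtained by averaging one strategy for each resource.

### 4.1 Self-Play at the Sharp Threshold

The algorithm of MKF plays $x_i^t=(1-\gamma_t)y_i^t+\gamma_tq_i$ and updates $y_i^{t+1}=\Pi(y_i^t-\eta_t\widehat G_i^t)$, where
$$\widehat G^t_{i,e}=\frac{Z^t_{i,e}c_e(L^t_e)}{x^t_{i,e}}+\rho\Big(x^t_{i,e}-\frac1n\Big[x^t_{i,e}+\frac{Z^t_{i,e}(L^t_e-1)}{x^t_{i,e}}\Big]\Big).$$

**Theorem 4.1.** *Let $\sigma=\min\{(n-1)\delta,\rho-\Delta\}$, $\eta_t=2/(\sigma t)$ and $\gamma_t=t^{-1/3}$. In self-play, from any initialization, the played profile converges almost surely to the symmetric equilibrium $x^\star$, and*
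$$\mathbb E\|x^t-x^\star\|^2=O(t^{-2/3}).$$
*The constant is polynomial in $n,m,c_{\max},\rho$ and $1/\sigma$.*

The proof is in Appendix B.

### 4.2 Load Estimation and Learning Algorithm

To handle deviators, we estimate whole load laws over growing epochs. Since $k$ is unknown, we start from the mean and correct it only when a more robust center contradicts it, in the spirit of Lepski's (1990) adaptation method.

Fix an integer $a\ge1$ and let $K=\lfloor(n-1)/2\rfloor$. For epoch $s$, set
$$N_s=s^{3a},\qquad\gamma_s=s^{-a},\qquad\eta_s=\frac{1}{(\rho+n\Delta)\sqrt s},$$
$$\nu_s=s^{-a}\log(s+1),\qquad\varepsilon_{j,s}=\nu_s^{1/(2j+1)},\qquad\tau_{j,s}=\varepsilon_{j,s}\log(s+1).$$
Let $z_0(\lambda)=\mu_0(\lambda)$. For $1\le j\le K$, let $z_j(\lambda)$ be the point of $[\mu_j(\lambda)-\tau_{j,s},\,\mu_j(\lambda)+\tau_{j,s}]$ nearest to $z_{j-1}(\lambda)$.

**Algorithm 1 (Majority-centered learning).** Learner $i$ starts at any $y_i^1\in\mathcal X$. In epoch $s=1,2,\dots$ she does the following.

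1. Play the marginal $x_i^s=(1-\gamma_s)y_i^s+\gamma_sq_i$ for $N_s$ rounds.
2. For every $e$ and $0\le\ell<n$, compute from these rounds
$$\widehat p_{i,e}(\ell)=\frac1{N_s}\sum_t\frac{Z^t_{i,e}\mathbf 1\{L^t_e=\ell+1\}}{x^s_{i,e}},\qquad\widehat g_{i,e}=\sum_\ell c_e(\ell+1)\,\widehat p_{i,e}(\ell).$$
3. Set $\widehat\lambda_{i,e}=\widehat p_{i,e}*\operatorname{Bernoulli}(x^s_{i,e})$ and $\widehat z_{i,e}=z_K(\widehat\lambda_{i,e})$.
4. Set $\widehat G_i^s=\widehat g_i+\rho(y_i^s-\widehat z_i)$ and $y_i^{s+1}=\Pi(y_i^s-\eta_s\widehat G_i^s)$.

Only observed latencies enter step 2.

Let $\beta_s$ be the empirical law of $W$ in epoch $s$. For stubborn deviators, let $\beta_s=\beta$ instead. Put $\zeta_i^s=\widehat G_i^s-g_i(y^s;\beta_s)$, and write $[X]_r=(\mathbb E\|X\|^r)^{1/r}$.

**Lemma 4.2.** *Against any $k<n/2$ deviators, and for every fixed $r\ge1$,*
$$[D(y^s)]_r+[\zeta_i^s]_r=O(\tau_{k,s}).$$

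The proof is in Appendix C. The lemma says that the consensus force keeps the learners together while itself tending to zero.

### 4.3 Last-Iterate Convergence and External Regret

Let $x(t)$ be the learners' played profile in round $t$. The notation $\widetilde O$ hides logarithms and constants that depend on the game, $\rho$ and $a$. The constants do not depend on the deviators' behavior or on the initialization.

**Theorem 4.3.** *Let $\theta=a/(3a+1)$, and suppose all but $k<n/2$ players run Algorithm 1.*

1. *Against arbitrary deviators, $\mathbb E\,D(x(t))=\widetilde O(t^{-\theta/(2k+1)})$ in every round $t$.*
2. *Against arbitrary deviators, every learner has*
$$\mathbb E\,R_i(T)\le\widetilde O\big(T^{1-\theta/(2k+1)}+T^{1-1/(6a+2)}\big).$$
3. *Against stubborn deviators, $x_i(t)\to y^\beta$ almost surely, and in every round*
$$\mathbb E\|x_i(t)-y^\beta\|=\widetilde O(t^{-\theta/(2k+1)}).$$

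The proof is in Appendix D. In self-play the exponent is $\theta$, which tends to the exponent $1/3$ of MKF as $a$ grows.

The dependence on $k$ comes from reading the majority off its ordinary play. It disappears if the learners may occasionally use their actions to vote.

**Proposition 4.4.** *There is a variant of Algorithm 1 that reserves $O(T^{5/6})$ predetermined rounds among the first $T$ for polls, with the following guarantees against every strict minority. Each learner has expected regret at most $O(T^{5/6})$. Outside the polls, parts 1 and 3 of Theorem 4.3 hold in expectation with rate $O(t^{-1/6})$. All constants are polynomial in $n,m,c_{\max},\rho,1/\delta$ and $1/(\rho-\Delta)$.*

The construction and proof are in Appendix E.

## 5. Discussion and Limitations

The consensus penalty has to overcome only the repulsion between two players, which is at most $\Delta$. Its center may be any quantity on which the learners agree. Anonymous loads carry enough information to choose a center that a minority cannot bias.

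Our impossibility results concern stationary rules. They do not cover algorithms that restart or signal on a common clock, and we do not claim that the exponents in Theorem 4.3 and Proposition 4.4 are optimal. Algorithms designed for regret alone have better regret bounds. The decoder $\mu_k$ is defined by a nonconvex minimization, and for Theorem 4.3 we claim neither polynomial constants nor efficient computation. Finally, the best Hölder exponent of a stable neutral correction lies between $1/(2k+1)$ and $1/(2k)$, and we have not determined it exactly.

## Appendix A. Hiding a Disagreement

*Proof of Theorem 3.5.* We first find polynomials with $\deg Q\le k-1$, $\deg\tilde Q\le k$ and $Q(0)=\tilde Q(0)=1$ such that
$$u^{2k}\ \text{ divides }\ Q(u)-(1+u)^{h-1}\tilde Q(u). \tag{7}$$
Condition (7) imposes $2k$ homogeneous equations on $2k+1$ coefficients. It therefore has a nonzero solution, which satisfies $Q(0)=\tilde Q(0)$. If this value were zero, dividing by $u$ would contradict (S) with $a=k-2$ and $b=k-1$. So we may normalize it to one.

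Suppose $h-1$ learners are at $y\in[1/4,3/4]$ and one outlier is at $y+d$, where $0<d\le d_0$. Put $u=-d/(w-y)$, so that $w-y-d=(w-y)(1+u)$. Define
$$f_1=(w-y)^kQ(u),\qquad f_2=(w-y)^k(1+u)Q(u),\qquad f_3=(w-y)^k\tilde Q(u).$$
These are monic polynomials in $w$ of degree $k$, within $O(d)$ of $(w-y)^k$. The latter represents $\operatorname{Bin}(k,y)$, whose probabilities are at least $4^{-k}$. For small $d_0$, all three therefore represent probability laws on $\{0,\dots,k\}$.

The deviators draw their load on $A$ from the law of $f_1$. A learner at $y$ then sees the polynomial
$$(w-y)^{h-2}(w-y-d)f_1=(w-y)^{h-1}f_2,$$
so her correction is zero by neutrality. The outlier sees $(w-y)^{h-1}f_1$. By (7), this is within $O(d^{2k})$ of $(w-y-d)^{h-1}f_3$, at which her correction would be zero. Her correction $\Gamma_{\rm out}$ is therefore $O(d^{2k\alpha})$. Since $2k\alpha>1$, we have $|\Gamma_{\rm out}|\le d$ for small $d_0$.

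Let $b=Q'(0)$, so that the deviators' mean load is $ky+bd$. The difference $g_{i,A}-g_{i,B}$ is twice the opponents' mean load on $A$, minus $n-1$. Before projection, (6) gives
$$y^+-\tfrac12=\big(1-2\eta(n-1)\big)\big(y-\tfrac12\big)-2\eta(1+b)d,\qquad d^+=(1+2\eta)d-\eta\Gamma_{\rm out}.$$

Start at $y=1/2$ with any $d\in(0,d_0]$. While $d\le d_0$, induction gives
$$|y^+-\tfrac12|\le|1+b|\,d_0,\qquad(1+\eta)d\le d^+\le(1+3\eta)d .$$
For small $d_0$, all marginals remain near $1/2$ and the projection is inactive. The deviators can thus repeat the construction until $d>d_0$. ∎

## Appendix B. Self-Play Convergence

*Proof of Theorem 4.1.* Let $G=\nabla F_\rho$, which is Lipschitz with constant $L=(n-1)\Delta+\rho$. Lemma 4.1 of MKF holds for every $\rho>0$. Conditionally on the past, it gives
$$\mathbb E_t\widehat G^t=G(x^t),\qquad\mathbb E_t\|\widehat G^t\|^2\le nm^2(2c_{\max}^2+8\rho^2)/\gamma_t .$$
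Also $\|G(x^t)-G(y^t)\|\le L\sqrt{nm}\,\gamma_t$, and both $\eta_t\gamma_t^2$ and $\eta_t^2/\gamma_t$ are $O(t^{-5/3})$.

As in MKF, we use the following induction for nonnegative sequences:
$$a_{t+1}\le(1-2/t)a_t+Mt^{-5/3}\ \text{ for }t\ge2\quad\Longrightarrow\quad a_t\le\max\{a_1,2a_2,M\}\,t^{-2/3}. \tag{8}$$
Its inductive step follows from $(t+1)^{-2/3}\ge t^{-2/3}-\frac23t^{-5/3}$.

*Disagreement.* By (3), $\langle G_i(y)-G_j(y),y_i-y_j\rangle\ge\sigma\|y_i-y_j\|^2$. For $u_t=\|y_i^t-y_j^t\|^2$, nonexpansiveness and Young's inequality give
$$\mathbb E_tu_{t+1}\le(1-2\sigma\eta_t)u_t+O\big(\eta_t\gamma_t\sqrt{u_t}+\eta_t^2/\gamma_t\big)\le(1-\sigma\eta_t)u_t+O(t^{-5/3}).$$
Let $\bar y^t$ be the profile in which everyone uses the mean of $y^t$. By (8),
$$w_t:=\|y^t-\bar y^t\|^2=\frac1n\sum_{i<j}\|y_i^t-y_j^t\|^2$$
has expectation $O(t^{-2/3})$.

*Distance to equilibrium.* Let $v_t=\|y^t-x^\star\|^2$. All blocks of $G(\bar y^t)$ are equal. The derivative bound and the equilibrium inequality of Section 2 therefore give
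$$\langle G(\bar y^t),y^t-x^\star\rangle=\langle G(\bar y^t),\bar y^t-x^\star\rangle\ge\sigma(v_t-w_t).$$
Consequently,
$$\langle G(y^t),y^t-x^\star\rangle\ge\sigma(v_t-w_t)-L\sqrt{v_tw_t}\ge\tfrac34\sigma v_t-(\sigma+L^2/\sigma)w_t .$$
Expanding the squared distance and absorbing the exploration bias as before,
$$\mathbb E_tv_{t+1}\le(1-\sigma\eta_t)v_t+O(\eta_tw_t+t^{-5/3}).$$
The last term has expectation $O(t^{-5/3})$, so (8) gives $\mathbb Ev_t=O(t^{-2/3})$.

These error terms are nonnegative and have summable expectations. Subtracting their partial sums from $v_t$ gives an $L^1$-bounded supermartingale. Hence $v_t$ converges almost surely, and its limit must be zero. Both conclusions pass to $x^t$, since $\|x^t-y^t\|\le\sqrt{nm}\,\gamma_t$. ∎

## Appendix C. Accuracy of the Estimated Center

*Proof of Lemma 4.2.* The summands in $\widehat p_{i,e}(\ell)$ lie in $[0,b]$ and have conditional second moment at most $b$, where $b=m/\gamma_s$. Condition on the past and, for non-stubborn deviators, also on their current actions. The conditional means then average to the probability of opponents' load $\ell$ under $(x^s,\beta_s)$.

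By Freedman's (1975) inequality and $\nu_s\le1$, the estimation error exceeds $\nu_s$ with probability at most
$$2\exp\Big(-\frac{N_s\nu_s^2}{2b(1+\nu_s/3)}\Big)\le2\exp\Big(-\frac{\log^2(s+1)}{3m}\Big).$$
Call an epoch *good* if this happens for no $i,e,\ell$. Since $\gamma_s=O(\nu_s)$, in a good epoch
$$\widehat g_i=g_i(y^s;\beta_s)+O(\nu_s),\qquad\widehat\lambda_{i,e}=\lambda_e(y^s;\beta_s)+O(\nu_s). \tag{9}$$

Suppose a point and an interval are each shifted by at most $\varepsilon$. Then the projection of the point onto the interval moves by at most $\varepsilon$. Theorem 3.3 and induction on $j$ therefore give, in a good epoch,
$$z_j(\widehat\lambda_{i,e})=z_j(\lambda_e(y^s;\beta_s))+O(\varepsilon_{j,s})\qquad(0\le j\le K), \tag{10}$$
$$\mu_j(\widehat\lambda_{i,e})=y^s_{i,e}+O(D(y^s)+\varepsilon_{j,s})\qquad(k\le j\le K). \tag{11}$$

Fix a large $S$ and suppose all epochs in $[S/2,S]$ are good. The probability that this fails decays faster than every power of $S$. On this interval, each schedule is within a constant factor of its value at $S$. Choose integers $S/2\le S_{K+1}<S_K<\dots<S_0=S$ with gaps $\Omega(S)$. We prove the following for $j=K,K-1,\dots,k$.

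> **(P$_j$)** Throughout $[S_{j+1},S]$, we have $\widehat z_{i,e}=z_j(\widehat\lambda_{i,e})$ for all learners $i$ and resources $e$.

Statement (P$_K$) holds by definition. Assume (P$_j$). By (9) and (10), the update has the form (4), with common center $z_j(\lambda_e(y^s;\beta_s))$ and errors $O(\varepsilon_{j,S})$. Iterating Lemma 3.1 from $S_{j+1}$ gives
$$D(y^s)\le\sqrt m\,e^{-\Omega(\sqrt S)}+O(\varepsilon_{j,S})=O(\varepsilon_{j,S})\qquad\text{on }[S_j,S]. \tag{12}$$
If $j>k$, then (11) applies to both $j-1$ and $j$. On $[S_j,S]$ it yields
$$|z_{j-1}(\widehat\lambda_{i,e})-\mu_j(\widehat\lambda_{i,e})|\le\tau_{j-1,s}+O(\varepsilon_{j,s})=O(\varepsilon_{j,s}).$$
For large $S$ this is below $\tau_{j,s}$. The $j$th projection is therefore inactive, which proves (P$_{j-1}$).

At $j=k$, (11) and (12) give $D(y^S)=O(\varepsilon_{k,S})$ and $\|\widehat z_i-y_i^S\|=O(\tau_{k,S})$. With (9), we get $\|\zeta_i^S\|=O(\tau_{k,S})$.

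On the exceptional event, we still have $D(y^S)\le\sqrt m$ and $\|\zeta_i^S\|=O(S^a)$. That event therefore contributes negligibly to every fixed moment. ∎

## Appendix D. Proof of Convergence and Regret

*Proof of Theorem 4.3.* Write $\tau_s=\tau_{k,s}$. Round $t$ lies in an epoch $s=\Theta(t^{1/(3a+1)})$, so $\tau_s=\widetilde O(t^{-\theta/(2k+1)})$. Since $\|x_i^s-y_i^s\|=O(\gamma_s)=O(\tau_s)$, part 1 follows from Lemma 4.2.

*Stubborn deviators.* Inequalities (1) and (2) and Lemma 4.2 give
$$[y_i^{s+1}-y^\beta]_r\le(1-\delta\eta_s)[y_i^s-y^\beta]_r+O(\eta_s\tau_s).$$
Iterating over $[s/2,s]$ gives $[y_i^s-y^\beta]_r=O(\tau_s)$. The case $r=1$ is the rate in part 3. For large $r$ the sequence $\tau_s^r$ is summable, so Markov's inequality and the Borel–Cantelli lemma give almost-sure convergence.

*Regret.* Given the past and the deviators' current actions, $Z_i^t$ and $d_i^t$ are independent and bounded. Replace $\langle d_i^t,Z_i^t\rangle$ and each coordinate of $d_i^t$ by their conditional means. By orthogonality of martingale differences, this changes the expected regret by $O(\sqrt T)$. For stubborn deviators, condition on the past only.

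Let $S$ be the number of completed epochs, so that $T=\Theta(SN_S)$. The unfinished epoch contributes $O(T/S)$. For any comparator $u\in\mathcal X$, the completed epochs contribute
$$\sum_{s\le S}N_s\langle g_i(x^s;\beta_s),x_i^s-u\rangle\le\sum_{s\le S}N_s\Big(\langle\widehat G_i^s,y_i^s-u\rangle+O(\|\zeta_i^s\|+\gamma_s)\Big).$$
The projected gradient inequality (Zinkevich, 2003) is
$$\langle\widehat G_i^s,y_i^s-u\rangle\le\frac{\|y_i^s-u\|^2-\|y_i^{s+1}-u\|^2}{2\eta_s}+\frac{\eta_s}2\|\widehat G_i^s\|^2 .$$
Since $N_s/\eta_s$ increases, summation by parts gives, simultaneously for all $u$,
$$\sum_{s\le S}N_s\langle\widehat G_i^s,y_i^s-u\rangle\le\frac{mN_S}{2\eta_S}+\frac12\sum_{s\le S}N_s\eta_s\|\widehat G_i^s\|^2 .$$
Lemma 4.2 gives $\mathbb E\|\widehat G_i^s\|^2=O(1)$ and $\mathbb E\|\zeta_i^s\|=O(\tau_s)$. As $N_s\tau_s$ increases, we conclude that
$$\mathbb E\,R_i(T)\le O\big(T(S^{-1/2}+\tau_S)\big),$$
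which is part 2. ∎

## Appendix E. Learning with Polls

*Proof of Proposition 4.4.* Use $N_s=s^2$ ordinary rounds and $\gamma_s=s^{-1/2}$, and keep $\eta_s$. Replace step 3 of Algorithm 1 as follows. If $e$ belongs to every strategy, set $\widehat z_{i,e}=1$. Otherwise fix strategies $p^+\ni e$ and $p^-\not\ni e$, and let $M=\lceil\sqrt s\rceil$.

For each $v\in\{1/M,2/M,\dots,1\}$, hold a poll of $s$ rounds. In each of them, learner $i$ plays $p^+$ with probability $\pi_i$ and $p^-$ otherwise. Here $\pi_i=1$ if $y^s_{i,e}\ge v$, and $\pi_i=1/(4n)$ if not. She lets $\widehat\Lambda_i(v)$ be the average of $\pi_i+Z_{i,e}(L_e-1)/\pi_i$ over the poll.

Let $\Lambda(v)$ be $\sum_{j\in H}\pi_j$ plus the deviators' average load in the poll. This quantity is common to all learners. The error $\widehat\Lambda_i(v)-\Lambda(v)$ averages $s$ martingale differences of variance at most $4n^3$, so its $L^2$ norm is at most $2n^{3/2}s^{-1/2}$.

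Let $\phi$ equal $0$ below $n/2-1/4$, equal $1$ above $n/2+1/4$, and be linear in between. Set
$$\widehat z_{i,e}=\frac1M\sum_v\phi(\widehat\Lambda_i(v)),\qquad z_e=\frac1M\sum_v\phi(\Lambda(v)).$$
If $v\le\min_jy^s_{j,e}$, then $\Lambda(v)\ge n-k\ge n/2+1/2$. If $v>\max_jy^s_{j,e}$, then $\Lambda(v)\le k+1/4\le n/2-1/4$. Hence
$$\min_{j\in H}y^s_{j,e}-1/M\le z_e\le\max_{j\in H}y^s_{j,e}. \tag{13}$$

Since $\phi$ is $2$-Lipschitz, $[\widehat z_i-z]_2=O(s^{-1/2})$. The second-moment bound in Appendix C gives
$$[\widehat g_i-g_i(y^s;\beta_s)]_2=O\big((\gamma_sN_s)^{-1/2}+\gamma_s\big)=O(s^{-1/2}),$$
where $\beta_s$ refers to the ordinary rounds. Take $L^2$ norms in Lemma 3.1 and iterate over $[s/2,s]$. Together with (13), this gives
$$[D(y^s)]_2+[\zeta_i^s]_2=O(s^{-1/2}).$$

The expectation bounds of Appendix D now apply to the ordinary rounds, with $\tau_s=s^{-1/2}$ and $s=\Theta(t^{1/3})$. Epoch $s$ has at most $2ms^{3/2}$ poll rounds. So the first $T$ rounds contain $O(T^{5/6})$ of them, and each adds at most $mc_{\max}$ to the regret.

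All variance and Lipschitz constants above are polynomial in the stated parameters. The initial terms of the two iterations are bounded using $e^{-c\sqrt s}\le1/(c\sqrt s)$, where $1/c$ is also polynomial in them. ∎
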